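# Estimating the direction of links in a large financial network from noisy and asynchronous high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlations among idiosyncratic returns show which firms are linked, but not which firm drives which. We show that stochastic volatility reveals the directions from one price path, even with far more firms than observations. The network is constant and linear, may contain cycles, and has absolute row sums uniformly below one. Prices are continuous. Firm-level shocks are uncorrelated, with variances bounded above and below whose ratios move unpredictably by order $h^H$ over a horizon $h$. With $d$ firms, $n$ noisy and asynchronous prices per firm, known factors, and $\log d=o(n^{1/4})$, a polynomial-time estimator recovers all responses of one firm to another at the uniform rate $n^{-1/4}(\log d)^{1/2+H}$, whenever this rate vanishes. The links themselves are recovered at the same rate if in-degrees or column sums are bounded. The rate is minimax optimal. Latent pervasive factors leave it unchanged if no firm has too large a total impact. With a fixed number of volatility regimes, by contrast, $n$ must grow polynomially in $d$.

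Keywords: Directed network, identification through heteroskedasticity, latent factor model, pre-averaging, semidefinite programming, minimax rate.

## 1 Introduction

Systemic risk is a question of transmission: a regulator needs to know which firms send shocks and which receive them. The leading measures of connectedness are therefore directed. Billio, Getmansky, Lo, and Pelizzon (2012) use leads and lags, and Diebold and Yılmaz (2014) use variance decompositions. Leads and lags miss contemporaneous transmission, and a variance decomposition is structural only after the shocks have been identified.

High frequency data make it possible to measure a large network over a short period. Lu and Xiu (2016) estimate a factor model from noisy and asynchronous prices, and join two firms when their idiosyncratic returns are correlated. That network has no directions. Its correlations also change with volatilities even if transmission does not, as Forbes and Rigobon (2002) point out. We ask whether the same data determine the directed network behind the correlations, and how accurately.

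In fixed dimension, changes in the variances of shocks are known to identify simultaneous equations. Two obstacles arise in a large cross-section. First, among many firms, some linked pair will have nearly proportional variances across any fixed number of regimes. Second, the usual estimators invert covariance matrices or solve a nonconvex joint diagonalization problem. With more firms than observations, we have only entrywise control of those matrices.

We overcome the first obstacle by dividing the period into about $\log d$ blocks. Under our volatility condition, this separates the variance profiles of all pairs of firms by order $(\log d)^{-H}$, where $H=1/2$ corresponds to Brownian fluctuations. For the second, we construct from the data a convex set that approximates a simplex whose vertices are the structural shocks. We find every vertex with $O(d\log d)$ semidefinite programs. The stability constants do not depend on $d$.

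The model has a constant network with absolute row sums uniformly below one, and uncorrelated shocks with bounded variances. We need no ordering of firms, no instruments, and no stationarity. With known factors, all responses and the whole variance decomposition are estimated at the uniform rate

$$a_n=n^{-1/4}(\log d)^{1/2+H},$$

provided $a_n\to0$ and $\log d=o(n^{1/4})$. This requires no sparsity, and allows one firm to influence all others. With latent pervasive factors there is an extra term, which depends on the largest total impact of a firm. Some such restriction is necessary, because a firm that moves the whole market can be indistinguishable from a factor.

We also prove a matching lower bound for responses and links. Links whose size is a small multiple of $a_n$ cannot all be oriented, even if their locations and sizes are known. Covariances can be estimated at the rate $n^{-1/4}\sqrt{\log d}$, so direction costs a further factor $(\log d)^H$. Rougher volatility makes it cheaper.

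The closest work on identification is Sentana and Fiorentini (2001), Rigobon (2003), and Lewis (2021). Pham and Cardoso (2001) use block covariances for source separation, and Rothenhäusler, Heinze, Peters, and Meinshausen (2015) use variance shifts to learn cyclic graphs. The identification principle is theirs; their theory concerns a fixed dimension. Wang and Drton (2020) learn high dimensional acyclic graphs from non-Gaussian errors. More recently, Duong et al. (2026) estimate a recursive contemporaneous network of banks, and Song (2026) estimates directed volatility spillovers across days. For large high frequency panels, Tao, Wang, and Zhou (2013), Aït-Sahalia and Xiu (2017), Brownlees, Nualart, and Sun (2018), and Dai, Lu, and Xiu (2019) study covariance and precision matrices, which are undirected. To our knowledge, neither the minimax rate nor a polynomial-time method with logarithmic dependence on $d$ was known for identification through volatility.

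Our estimator borrows several devices. Maehara and Murota (2011) use commuting matrices for simultaneous block diagonalization. Podosinnikova et al. (2019) extract rank-one components by semidefinite programming. The entrywise constraints follow d'Aspremont, El Ghaoui, Jordan, and Lanckriet (2007) and Cai, Liu, and Luo (2011). The random sampling step is Maurey's argument, see Pisier (1981).

Section 2 gives the model and Section 3 the estimator. Section 4 states the upper and lower bounds. Section 5 discusses tuning and scope. Proofs are in the appendix.

## 2 Model set-up and assumptions

We work on a filtered probability space over the period $[0,1]$. For a matrix $G$, we write $\|G\|$, $\|G\|_{\rm F}$, and $\|G\|_{\rm MAX}$ for the operator, Frobenius, and entrywise maximum norms. The largest absolute column sum is $\|G\|_1$, and the largest absolute row sum is $\|G\|_\infty$. For a vector or a matrix, $|\cdot|_1$ is the sum of the absolute entries. The $i$th coordinate vector is $e_i$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $d$.

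The $d$ log prices $Y$ load on a fixed number $r$ of factors $X$:

$$Y_t=Y_0+\beta X_t+Z_t,\qquad Z_t=AZ_t+U_t. \tag{1}$$

The first equation is the model of Lu and Xiu (2016). The second describes how the firm-level shocks $U$ propagate. A nonzero $A_{ij}$ is a link from $j$ to $i$.

**Assumption 1.** *$X$ and $U$ are continuous Itô semimartingales starting at zero, with $[X,U]=0$, $[U_i,U_j]=0$ for $i\ne j$, and $d[U_i,U_i]_t=v_{i,t}dt$. For a constant $C_0\ge1$, we have $C_0^{-1}\le v_{i,t}\le C_0$. The entries of $\beta$, of the drifts, and of the spot covariance of $X$ are bounded by $C_0$. The matrix $\mathrm E=[X,X]_1$ satisfies $\lambda_{\min}(\mathrm E)\ge C_0^{-1}$.*

**Assumption 2.** *$A$ is a constant matrix with zero diagonal, and $\|A\|_\infty\le\rho$ for a constant $\rho<1$.*

This limits the total exposure of each firm. It allows cycles and links of either sign, and it does not limit a firm's influence on others.

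Let $B=\mathbb I_d-A$, with rows $b_i^\intercal$, and let $M=B^{-1}$ and $\bar v_i=\int_0^1v_{i,t}dt$. The idiosyncratic covariance matrix is $\Gamma=M\,\mathrm{diag}(\bar v_i)M^\intercal$. Besides $A$, we estimate

$$\Phi_{ji}=\frac{M_{ji}}{M_{ii}},\qquad \Theta_{ji}=\frac{M_{ji}^2\bar v_i}{\Gamma_{jj}}.$$

The *response* $\Phi_{ji}$ is the move in firm $j$ when firm $i$'s own shock moves firm $i$ by one unit. The entry $\Theta_{ji}$ is the share of $j$'s idiosyncratic variance due to $i$'s shock. Thus $\Theta$ is a structural, contemporaneous version of the Diebold–Yılmaz table.

The next condition says that the ratio of two variances cannot be forecast too well.

**Assumption 3.** *There are $H,\kappa>0$ such that, for all $i\ne j$, all $a\in[C_0^{-2},C_0^2]$, and all $0\le t<t+h\le1$,*

$$\mathbb P\left(\left|\frac1h\int_t^{t+h}(v_{i,s}-av_{j,s})ds\right|\ge\kappa h^H\ \Big|\ \mathcal F_t\right)\ge\kappa .$$

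For example, let $v_i=u_i+\nu_i$, where the $\nu_i$ are Brownian motions reflected in $[1,2]$, independent of each other and of all other sources of randomness. The bounded nonnegative processes $u_i$ may contain common volatility factors and leverage effects. Then Assumption 3 holds with $H=1/2$. Lemma 6 verifies this and gives an example for every $H>0$.

**Assumption 4.** *Observation times are nonrandom. Each observed series $i$ has a trade in every slot $((l-1)/n,l/n]$. Its last trade in the slot occurs at $t_{il}$ and carries additive noise $\varepsilon_{il}$. The vectors $(\varepsilon_{il})_i$ are independent across $l$ and independent of $\mathcal F_1$. Their coordinates have mean zero and sub-Gaussian norm at most $C_0$.*

The observed series are $(Y^\intercal,X^\intercal)^\intercal$ when factors are known and $Y$ otherwise. The noise may be arbitrarily dependent across series. Random times that are independent of prices and noise are covered by conditioning. For unknown factors only, we also require pervasiveness.

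**Assumption 5.** *$\lambda_{\min}(\beta^\intercal\beta)\ge d/C_0$.*

## 3 Estimation

Divide $[0,1]$ into $K$ equal blocks. Let $\Pi_k$ and $\Gamma_k$ be the averages over block $k$ of the spot covariance matrices of the observed series and of $Z$. For $x\in\mathbb R^K$ and a family of matrices $G_\bullet=(G_k)_{k\le K}$, put

$$|x|_K=\Big(K^{-1}\sum_kx_k^2\Big)^{1/2},\qquad \|G_\bullet\|_K=\max_{i,j}\big|(G_{k,ij})_{k\le K}\big|_K .$$

Dropping the index $k$ denotes the average over blocks.

We use a version of the pre-averaging method of Jacod, Li, Mykland, Podolskij, and Vetter (2009). Let $L=K\lceil\sqrt n/K\rceil$ and

$$g_a(t)=\cos\big(\pi(Lt-a)/2\big)\mathbf 1_{\{|Lt-a|\le1\}}.$$

Let $I_k$ contain the integers from $(k-1)L/K+2$ to $kL/K-1$. Write $Y_l^\star$ for the vector of last observed prices in slot $l$, including the factors if known. For $p\in\{0,1\}$, define

$$\bar Y_a^p=\sum_{\substack{3\le l\le n\\ l\equiv p\ (\mathrm{mod}\ 2)}}g_a(l/n)(Y_l^\star-Y_{l-2}^\star),\qquad 
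\widehat\Pi_k=\frac K2\sum_{a\in I_k}\big(\bar Y_a^0\bar Y_a^{1\intercal}+\bar Y_a^1\bar Y_a^{0\intercal}\big).$$

Pairing even slots with odd slots removes the bias due to noise.

### 3.1 Known factors

Partition $\widehat\Pi$ according to $(Y,X)$ and set

$$\widehat\beta=\widehat\Pi_{12}\widehat\Pi_{22}^{-1},\qquad \widehat Q=(\mathbb I_d,-\widehat\beta),\qquad \widehat\Gamma_k=\widehat Q\widehat\Pi_k\widehat Q^\intercal .$$

### 3.2 Unknown factors

Let $\tau>0$ be a tolerance. Let $\widehat P$ project onto the eigenvectors of $\widehat\Pi$ with eigenvalues above $d\sqrt\tau$. Set $\widehat Q=\mathbb I_d-\widehat P$ and define $\widehat\Gamma_k$ by the same formula.

### 3.3 The directed network

The portfolio $b_i$ isolates firm $i$'s shock, since $b_i^\intercal Z=U_i$. Every firm's exposure to this portfolio is constant over time, so $\Gamma_kb_i$ is proportional to $\Gamma b_i$. This condition is nonlinear in $b_i$. In terms of $V=b_ib_i^\intercal$, it becomes the linear equation $\Gamma_kV\Gamma=\Gamma V\Gamma_k$. We therefore define the convex set

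$$\mathcal S=\Big\{V\succeq0:\ |V|_1\le4C_0,\ \ \mathrm{Tr}(V\widehat\Gamma)\le1+\tau,\ \ \|\widehat\Gamma_\bullet V\widehat\Gamma-\widehat\Gamma V\widehat\Gamma_\bullet\|_K\le\tau\Big\}.$$

For $V\in\mathcal S$, let $W(V)=\widehat\Gamma V\widehat\Gamma$. The *label* of $V$ is the index of the largest diagonal entry of $W(V)$. In Steps 1 and 2, a maximizer means any feasible point within $\tau$ of the optimal value. Fix an integer $\ell$, and carry out Steps 1–3 for each firm $i$.

**Step 1.** Let $V^0$ maximize $V_{ii}-\sum_{j\ne i}|V_{ji}|$ over $\mathcal S$.

**Step 2.** Draw firms $J_1,\dots,J_\ell$ independently with probabilities $\pi_j=\sum_m|V^0_{jm}|/|V^0|_1$. For each of the $2^\ell$ portfolios $u=\ell^{-1}\sum_m\pm e_{J_m}$, maximize $u^\intercal W(V)u$ over $\mathcal S$. Repeat this step $\lceil2\log_2d\rceil$ times.

**Step 3.** Among the maximizers from Step 2 with label $i$, keep one with the largest $\mathrm{Tr}(VW(V))$. Write $W^{(i)}$ for its matrix $W(V)$, and set

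$$\widehat\Phi_{ji}=W^{(i)}_{ji}/W^{(i)}_{ii},\qquad \widehat\Theta_{ji}=W^{(i)}_{jj}/\widehat\Gamma_{jj}.$$

**Step 4.** Given $\widehat\Phi$ and a threshold $S$, solve for each $i$

$$\widehat b_i\in\arg\min\Big\{|b|_1:\ e_i^\intercal b=1,\ \max_{j\ne i}|(\widehat\Phi^\intercal b)_j|\le S\Big\}.$$

The $i$th row of $\widehat A$ is $(e_i-\widehat b_i)^\intercal$. If any step is undefined, we set all estimates to zero.

Step 1 finds a mixture of shocks that gives substantial weight to shock $i$. Step 2 isolates single shocks from the mixture, and Step 3 selects the right one.

## 4 Asymptotic properties

Let $v_i^k$ be the average of $v_{i,t}$ over block $k$. Define the variance profiles and their separation by

$$p_i=(v_i^k/\bar v_i)_{k\le K},\qquad \delta=\min\Big\{1,\ \min_{i\ne j}|p_i-p_j|_K\Big\}.$$

For any $q\in[0,1)$, let $s_d=\max_i\sum_j|A_{ij}|^q$. When $q=0$, this is the largest in-degree. Our first result holds path by path and makes no assumption on volatility dynamics.

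**Proposition 1.** *Under Assumptions 1 and 2, there are $c$, $C$, and $\ell_0$, depending only on $C_0$ and $\rho$, with the following property. Suppose that symmetric matrices $\widehat\Gamma_k$ satisfy $\|\widehat\Gamma_\bullet-\Gamma_\bullet\|_K\le c\tau$. Suppose also that $\eta:=\tau/\delta\le c$, $\ell\ge\ell_0$, and $S\ge C\eta$. Then, with probability at least $1-1/d$ over the draws in Step 2,*

$$\|\widehat\Phi-\Phi\|_{\rm MAX}+\|\widehat\Theta-\Theta\|_{\rm MAX}\le C\eta,$$

$$\|\widehat A-A\|_{\rm MAX}\le C(1+\|A\|_1)S,\qquad \|\widehat A-A\|_\infty\le Cs_dS^{1-q}.$$

In Theorems 1 and 2, $n,d\to\infty$ with $\log d=o(n^{1/4})$. We take

$$K=\lceil C_1\log d\rceil,\qquad \tau=C_2\,\omega,\qquad S=C_3\,\omega(\log d)^H, \tag{2}$$

where $\ell,C_1,C_2,C_3$ are sufficiently large constants, chosen in this order, and $\omega$ is specified below. All bounds are uniform over models satisfying the assumptions with given constants.

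### 4.1 Known factors

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $a_n\to0$. Take $\omega=n^{-1/4}\sqrt{\log d}$ in (2). For all large $n$, with probability at least $1-3/d$,*

$$\begin{aligned}
\|\widehat\Phi-\Phi\|_{\rm MAX}+\|\widehat\Theta-\Theta\|_{\rm MAX}&\le Ca_n,\\
\|\widehat A-A\|_{\rm MAX}&\le C(1+\|A\|_1)a_n,\\
\|\widehat A-A\|_\infty&\le Cs_da_n^{1-q}.
\end{aligned}$$

The first bound requires no sparsity. It also gives the rate $a_n$ for the total connectedness index $1-d^{-1}\mathrm{Tr}(\Theta)$.

The third bound allows arbitrary out-degrees. If in-degrees are bounded, it gives $\|\widehat A-A\|_{\rm MAX}\le C'a_n$. Keeping the entries of $\widehat A$ larger than $C'a_n$ in absolute value then recovers the signed directed graph exactly, provided every link exceeds $2C'a_n$ in absolute value.

### 4.2 Unknown factors

Let $m_d=\|M\|_1$ be the largest total impact of one firm's shock.

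**Theorem 2.** *Suppose that Assumptions 1–5 hold and $a_n^\star:=a_n+(\log d)^Hm_d/d\to0$. Take $\omega=n^{-1/4}\sqrt{\log d}+m_d/d$ in (2). Then the conclusions of Theorem 1 hold with $a_n^\star$ in place of $a_n$. The number of factors need not be known.*

Thus latent factors leave the rate unchanged if $m_d=O(dn^{-1/4}\sqrt{\log d})$. If $m_d$ is of order $d$, they can prevent identification altogether.

**Proposition 2.** *Fix $H>0$ and $\rho\in(0,1)$. For suitable $C_0$ and $\kappa$, and every $d\ge2$, there are two one-factor models that satisfy Assumptions 1–5, have $m_d\asymp d$, and generate the same prices $Y$, but whose networks differ by $\rho/2$ in $\|\cdot\|_{\rm MAX}$.*

### 4.3 Lower bounds

Call a family of models *paired at level $\theta$* if the firms are matched in known pairs, each pair is joined by one link of size $\theta$ and unknown direction, and there are no other links.

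**Theorem 3.** *Fix $H>0$, $\rho\in(0,1)$, and $r$. There are $C_0,\kappa,c>0$ such that the following hold for all $n$ and all large $d$, even if the factors are observed.*

*(i) Let $\theta=c\min\{1,a_n\}$. There is a family paired at level $\theta$ and satisfying Assumptions 1–5, over which every estimator obeys*

$$\max\ \mathbb P\big(\|\widehat A-A\|_{\rm MAX}\ge\theta/2\big)\ge1-e^{-c\sqrt d}.$$

*(ii) Fix $k_0\ge2$ and let $\theta=c\min\{1,n^{-1/4}d^{1/k_0}\}$. There is a family paired at level $\theta$ and satisfying Assumptions 1, 2, 4, and 5, in which variances are constant on $k_0$ known regimes and almost surely no two variance paths are proportional. Over this family, the same maximal probability is at least $c$.*

*Both statements also hold for $\Phi$ in place of $A$.*

Hence, under the conditions of Theorem 1, $a_n$ is the minimax rate for $\Phi$. It is also the minimax rate for $A$ when in-degrees or column sums are bounded. In part (ii) the classical identification condition holds, yet uniform consistency requires $n/d^{4/k_0}\to\infty$.

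## 5 Practical considerations

### 5.1 Choice of the tuning parameters

The orders of $K$ and $\tau$ do not involve $H$. Only the order of $S$, used in Step 4, does. In Theorem 2, $m_d$ may be replaced throughout by an upper bound. The tuning constants depend on the constants in the assumptions, and we do not provide a data-driven choice.

### 5.2 Computation

The estimator solves $O(d\log d)$ semidefinite programs and $d$ linear programs, each of polynomial size. Under the conditions of Proposition 1, $\mathcal S$ is bounded and contains every $V\succeq0$ with $|V|_1\le c\tau$. Standard convex methods therefore reach accuracy $\tau$ in polynomial time.

The constant $2^\ell$ given by the proof can be large. It is avoidable if each firm's own shock is the largest single source of its idiosyncratic variance, in the sense that $\Theta_{ii}\ge\max_{j\ne i}\Theta_{ij}+c$. The portfolio $u=e_i$ then satisfies (A.4) below, and one semidefinite program per firm suffices.

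### 5.3 Scope

The substantive restriction is that the shocks are uncorrelated once the factors are removed. Omitted shocks common to a small industry are not covered, nor are price jumps or changes in $A$ within the period. We do not claim that the dependence on a growing $s_d$, $\|A\|_1$, or $m_d$ is optimal. We report no simulations or empirical estimates.

## Appendix A Proof of Proposition 1

Let $F=M\,\mathrm{diag}(\bar v_i^{1/2})$, with columns $f_i$, and let $\Lambda_k=\mathrm{diag}(v_i^k/\bar v_i)$. Since $\|M\|_\infty\le(1-\rho)^{-1}$ and $\|B\|_\infty\le2$,

$$\Gamma=FF^\intercal,\qquad \Gamma_k=F\Lambda_kF^\intercal,\qquad \|F\|_\infty+\|F^{-1}\|_\infty+\max_k\|\Gamma_k\|_{\rm MAX}\le C. \tag{A.1}$$

The identity $M=\mathbb I_d+AM$ gives $|M_{ji}|\le\rho\max_m|M_{mi}|$ for $j\ne i$. The maximum is therefore attained at $m=i$. The same identity gives $|M_{ii}-1|\le\rho|M_{ii}|$. Hence

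$$M_{ii}\ge1/2,\qquad |M_{ji}|\le\rho M_{ii}\quad(j\ne i). \tag{A.2}$$

By the triangle and Cauchy–Schwarz inequalities, any family $G_\bullet$ with average $G$ satisfies

$$\|PG_\bullet Q^\intercal\|_K\le\|P\|_\infty\|Q\|_\infty\|G_\bullet\|_K,\qquad \|G\|_{\rm MAX}\le\|G_\bullet\|_K. \tag{A.3}$$

Note also that $\tau\le\eta$.

**Lemma 1.** *Under the conditions of Proposition 1, $V_i^*=b_ib_i^\intercal/\bar v_i$ belongs to $\mathcal S$ for every $i$. For any $V\in\mathcal S$, let $\widetilde V=F^\intercal VF$ and $x_j=\widetilde V_{jj}\ge0$. Then:*

*(a) $\sum_jx_j\le1+2\tau$, $\max_{j\ne m}|\widetilde V_{jm}|\le C\eta$, and $\|W(V)-F\widetilde VF^\intercal\|_{\rm MAX}\le\tau$.*

*(b) $|\mathrm{Tr}(VW(V))-\sum_jx_j^2|\le C\eta$.*

*(c) If $x_i\ge1-t$ with $t\ge0$, then $\|W(V)-f_if_i^\intercal\|_{\rm MAX}\le C(t+\eta)$. If $t+\eta$ is below a small constant, $V$ has label $i$.*

*Proof.* Let $\epsilon=\|\widehat\Gamma_\bullet-\Gamma_\bullet\|_K\le1$ and let $|V|_1\le4C_0$. From

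$$\widehat\Gamma_kV\widehat\Gamma-\Gamma_kV\Gamma=(\widehat\Gamma_k-\Gamma_k)V\widehat\Gamma+\Gamma_kV(\widehat\Gamma-\Gamma),$$

the $\|\cdot\|_K$ norm of the left side is at most $C|V|_1\epsilon$. In the same way, removing the hats changes $\mathrm{Tr}(V\widehat\Gamma)$, $\mathrm{Tr}(VW(V))$, and each entry of $W(V)$ by at most $C\epsilon$. Choose $c$ so that all these changes, including the change in the last constraint of $\mathcal S$, are at most $\tau$.

Without hats, we have

$$\mathrm{Tr}(V\Gamma)=\mathrm{Tr}(\widetilde V),\qquad \Gamma V\Gamma=F\widetilde VF^\intercal,\qquad \mathrm{Tr}(V\Gamma V\Gamma)=\|\widetilde V\|_{\rm F}^2,$$

$$\Gamma_kV\Gamma-\Gamma V\Gamma_k=F(\Lambda_k\widetilde V-\widetilde V\Lambda_k)F^\intercal .$$

Since $F^\intercal V_i^*F=e_ie_i^\intercal$ and $|V_i^*|_1\le4C_0$, it follows that $V_i^*\in\mathcal S$.

For $V\in\mathcal S$, (A.1) and (A.3) give $\|\Lambda_\bullet\widetilde V-\widetilde V\Lambda_\bullet\|_K\le C\tau$. Entry by entry, this says $|p_j-p_m|_K|\widetilde V_{jm}|\le C\tau$. This proves (a).

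Next, $|\widetilde V|_1\le\|F\|_\infty^2|V|_1\le C$. Thus $\sum_{j\ne m}\widetilde V_{jm}^2\le C\eta$, which proves (b).

In (c), part (a) gives $\|\widetilde V-e_ie_i^\intercal\|_{\rm MAX}\le C(t+\eta)$, and the bound on $W(V)$ follows from (A.1). By (A.2), $F_{ii}^2-F_{ji}^2\ge(1-\rho^2)/(4C_0)$ for $j\ne i$. This determines the label. ∎

**Lemma 2.** *Fix $i$. With probability at least $1/2$, one round of Step 2 contains a portfolio $u$ for which $y=F^\intercal u$ satisfies*

$$y_i^2\ge\max_{j\ne i}y_j^2+\gamma, \tag{A.4}$$

*where $\gamma>0$ depends only on $C_0$ and $\rho$.*

*Proof.* The objective in Step 1 is at least $(1-\rho)/C_0$ at $V_i^*$. For small $\tau$, it is therefore at least $(1-\rho)/(2C_0)$ at $V^0$. Put $w=V^0e_i$ and $z=M^\intercal w$. Then $w=z-A^\intercal z$ and $|A^\intercal z|_1\le\rho|z|_1$, so

$$\frac{1-\rho}{2C_0}\le w_i-\sum_{j\ne i}|w_j|\le|z_i|-\sum_{j\ne i}|z_j|+\rho|z|_1\le2|z_i| .$$

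Now $z_i=\bar v_i^{-1/2}f_i^\intercal V^0e_i$. Since $V^0\succeq0$, we have $z_i^2\le C_0(f_i^\intercal V^0f_i)V^0_{ii}$. Hence $\widetilde V^0_{ii}\ge c_1$ for a constant $c_1>0$.

Let $u^*=V^0f_i$. Then $F^\intercal u^*=\widetilde V^0e_i$. Its $i$th coordinate is at least $c_1$. By Lemma 1(a), its other coordinates are at most $c_1/8$ in absolute value when $\eta$ is small. Moreover, $|u_j^*|\le D\pi_j$ for a constant $D$.

For the analysis only, attach to each draw $J_m$ a random sign $\sigma_m$ with conditional mean $u^*_{J_m}/(D\pi_{J_m})$, independently across $m$. The portfolio $u=\ell^{-1}\sum_m\sigma_me_{J_m}$ has mean $u^*/D$, and

$$\mathbb E\|F^\intercal u-F^\intercal u^*/D\|^2\le\ell^{-1}\max_j\Gamma_{jj}\le C/\ell .$$

For $\ell\ge\ell_0$, Markov's inequality makes this distance at most $c_1/(8D)$ with probability at least $1/2$. On that event, $y_i\ge7c_1/(8D)$ and $|y_j|\le c_1/(4D)$ for $j\ne i$. Step 2 tries every sign pattern, so it includes this portfolio. ∎

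*Proof of Proposition 1.* By Lemma 2 and a union bound, with probability at least $1-1/d$ every firm has a portfolio satisfying (A.4). Fix $i$, take such a portfolio $u$, and let $V$ be the corresponding maximizer.

Since $|u|_1\le1$ and $|y|_1\le C$, Lemma 1(a) gives $|u^\intercal W(V)u-\sum_jx_jy_j^2|\le C\eta$. Comparing with $V_i^*$,

$$y_i^2-C\eta\le\sum_jx_jy_j^2\le x_iy_i^2+(1+2\tau-x_i)(y_i^2-\gamma).$$

Thus $x_i\ge1-C\eta$. By Lemma 1, $V$ has label $i$ and $\mathrm{Tr}(VW(V))\ge1-C\eta$.

The matrix selected in Step 3 therefore satisfies $\sum_jx_j^2\ge1-C\eta$. As $\sum_jx_j\le1+2\tau$, some $x_m$ is at least $1-C\eta$. Its label is then $m$, which forces $m=i$. Consequently,

$$\|W^{(i)}-f_if_i^\intercal\|_{\rm MAX}\le C\eta .$$

Since $\Gamma_{jj}\ge F_{jj}^2\ge1/(4C_0)$ for all $j$, the bounds for $\widehat\Phi$ and $\widehat\Theta$ follow.

We turn to Step 4. We have $(\Phi^\intercal b_i)_j=0$ for $j\ne i$ and $|b_i|_1\le2$. So $b_i$ is feasible, and $|\widehat b_i|_1\le|b_i|_1$. Put $\Delta=\widehat b_i-b_i$, and let $z$ be $M^\intercal\Delta$ with its $i$th coordinate replaced by zero. The constraint and the bound on $\widehat\Phi-\Phi$ give $\|z\|_{\rm MAX}\le CS$.

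Let $y=A^\intercal z$. Then $\Delta=z-y+tb_i$ for some scalar $t$, and $\Delta_i=0$ implies $t=y_i$. Thus

$$\Delta=z-w,\qquad w=y-y_ib_i,\qquad |w|_1\le|y|_1\le\rho|z|_1 .$$

Also $\|w\|_{\rm MAX}\le2\|A\|_1\|z\|_{\rm MAX}$, which proves the entrywise bound.

Finally, let $T=\{j:|A_{ij}|>S\}$. Then $|T|\le s_dS^{-q}$ and $\sum_{j\notin T}|A_{ij}|\le s_dS^{1-q}$. The inequality $|\widehat b_i|_1\le|b_i|_1$, with $\Delta_i=0$, gives

$$|\Delta_{T^c}|_1\le|\Delta_T|_1+2s_dS^{1-q}.$$

Substituting $\Delta=z-w$ yields

$$(1-\rho)|z|_1\le2|z_T|_1+2s_dS^{1-q}\le Cs_dS^{1-q}.$$

Since $|\Delta|_1\le2|z|_1$, the proof is complete. ∎

## Appendix B Proof of Theorems 1 and 2

**Lemma 3.** *Under Assumptions 1, 2, and 4, if $\log d\le K\le n^{1/4}$ and $n$ is large, then with probability at least $1-1/d$,*

$$\|\widehat\Pi_\bullet-\Pi_\bullet\|_K\le Cn^{-1/4}\sqrt K .$$

*Proof.* Here $L\asymp\sqrt n$, $K^2\le L$, and $3L\le n$. In this proof, $Y$ denotes the efficient prices of all observed series and $c_t$ their spot covariance. Their drifts and the entries of $c_t$ are bounded. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noise in slots $l\le nt$.

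We can write

$$\bar Y^p_{ia}=\int g^p_{ia}\,dY_i+\sum_{l\equiv p}\big(g_a(l/n)-g_a((l+2)/n)\big)\varepsilon_{il},$$

where $g^p_{ia}$ equals $g_a(l/n)$ on $(t_{i,l-2},t_{il}]$ for $l\equiv p$, and zero elsewhere. This step function is supported in $[(a-2)/L,(a+1)/L]$, and $\sup|g^p_{ia}-g_a|\le CL/n\le C/L$.

The noise sum has at most $Cn/L$ nonzero coefficients, each at most $CL/n$. It involves only slots with $(a-2)/L<l/n\le(a+1)/L$. The martingale part of the integral has quadratic variation at most $C/L$, and its drift part is at most $C/L$. Hence, conditionally on $\mathcal G_{(a-2)/L}$, the sub-Gaussian norm of $\bar Y^p_{ia}$ is at most $CL^{-1/2}$.

Fix $i,j$ and put

$$\zeta_a=\bar Y^0_{ia}\bar Y^1_{ja}-\int g_a(t)^2c_{ij,t}\,dt,\qquad \mu_a=\mathbb E(\zeta_a\mid\mathcal G_{(a-2)/L}).$$

The variable $\zeta_a$ is $\mathcal G_{(a+1)/L}$-measurable. Terms involving noise contribute nothing to $\mu_a$, since the two parities use different slots. By the Itô isometry, the product of the martingale parts, less the integral, contributes $O(L^{-2})$. Terms involving drift contribute $O(L^{-3/2})$. Thus $|\mu_a|\le CL^{-3/2}$.

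A product of sub-Gaussian variables is sub-exponential (Vershynin, 2018, Section 2.7). This gives

$$\mathbb E\big(e^{s(\zeta_a-\mu_a)}\mid\mathcal G_{(a-2)/L}\big)\le e^{Cs^2/L^2},\qquad |s|\le cL. \tag{B.1}$$

Take $u\in\mathbb R^K$ with $|u|_K=1$, and set $\alpha_a=u_k$ for $a\in I_k$. Then $\max_a|\alpha_a|\le\sqrt K$, $\sum_a\alpha_a^2\le L$, and $\sum_a|\alpha_a\mu_a|\le CL^{-1/2}$.

Split $\sum_a\alpha_a(\zeta_a-\mu_a)$ into three martingale sums according to $a$ modulo 3. Since $K^2\le L$, we may apply (B.1) successively with $s=c\sqrt{KL}\,\alpha_a$. Each of the three sums $T$ then satisfies $\mathbb E\exp(c\sqrt{KL}\,T)\le e^{CK}$. Therefore, for $x\ge C$,

$$\mathbb P\Big(\sum_a\alpha_a\zeta_a>x\sqrt{K/L}\Big)\le3e^{-c'xK}.$$

The unit sphere of $|\cdot|_K$ has a $1/2$-net with at most $5^K$ points. Take a union bound over the net and over $i,j$, with $x$ a large constant. With probability at least $1-1/d$,

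$$\max_{i,j}\Big|\Big(K\sum_{a\in I_k}\zeta_a\Big)_{k\le K}\Big|_K\le C\sqrt{K/L}.$$

Finally, $\sum_{a\in I_k}g_a^2$ lies in $[0,1]$ and equals the indicator of block $k$ outside a set of length $3/L$. This adds an error of order $K/L\le\sqrt{K/L}$. Symmetrization preserves the bound. ∎

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold and $\|\widehat\Pi_\bullet-\Pi_\bullet\|_K\le\epsilon$, where $\epsilon\to0$. With known factors, $\|\widehat\Gamma_\bullet-\Gamma_\bullet\|_K\le C\epsilon$ eventually. With unknown factors, suppose also that Assumption 5 holds, $\tau\to0$, and $\epsilon':=\epsilon+m_d/d=O(\tau)$. Then $\|\widehat\Gamma_\bullet-\Gamma_\bullet\|_K\le C\epsilon'$ eventually.*

*Proof.* Let $\mathrm E_k$ be the average spot covariance of $X$ on block $k$. With known factors, $\Pi_{12}=\beta\mathrm E$ and $\Pi_{22}=\mathrm E$. Hence $\|\widehat\beta-\beta\|_{\rm MAX}\le C\epsilon$ and $\|\widehat Q\|_\infty\le C$. The claim follows from (A.3) and

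$$\widehat Q\Pi_k\widehat Q^\intercal=\Gamma_k+(\widehat\beta-\beta)\mathrm E_k(\widehat\beta-\beta)^\intercal .$$

With unknown factors, $\|\Gamma_k\|_\infty\le C_0\|M\|_\infty\|M\|_1\le Cm_d$. Write $\widehat\Pi=\beta\mathrm E\beta^\intercal+R$, where $R$ is symmetric and $\|R\|\le\|R\|_\infty\le Cd\epsilon'$. By Weyl's inequality, $r$ eigenvalues of $\widehat\Pi$ exceed $cd$, and the others are at most $Cd\epsilon'$ in absolute value. So $\widehat P$ has rank $r$ eventually, and $\|\widehat Q\widehat\Pi\|\le Cd\epsilon'$.

The rows of $\widehat\Pi$ have Euclidean norm at most $C\sqrt d$. The eigenvalue equation then bounds the entries of its leading $r$ unit eigenvectors by $C/\sqrt d$. Therefore $\|\widehat P\|_{\rm MAX}\le C/d$ and $\|\widehat Q\|_\infty\le C$.

Now use

$$\widehat Q\beta=(\widehat Q\widehat\Pi\beta-\widehat QR\beta)(\mathrm E\beta^\intercal\beta)^{-1},\qquad \|(\mathrm E\beta^\intercal\beta)^{-1}\|\le C/d .$$

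This first gives $\|\widehat Q\beta\|\le C\epsilon'\sqrt d$. Since $\widehat Q$ commutes with $\widehat\Pi$, the entries of $\widehat Q\widehat\Pi\beta=\widehat\Pi\widehat Q\beta$ are then at most $Cd\epsilon'$. The same bound holds for $\widehat QR\beta$. Using the identity again, $\|\widehat Q\beta\|_{\rm MAX}\le C\epsilon'$.

It remains to write

$$\widehat\Gamma_k-\Gamma_k=\widehat Q(\widehat\Pi_k-\Pi_k)\widehat Q+\widehat Q\beta\mathrm E_k\beta^\intercal\widehat Q-\widehat P\Gamma_k-\widehat Q\Gamma_k\widehat P .$$

In $\|\cdot\|_K$, the four terms are bounded by $C\epsilon$, $C\epsilon'^2$, $Cm_d/d$, and $Cm_d/d$. ∎

**Lemma 5.** *Under Assumptions 1 and 3, if $K\ge C_1\log d$ with $C_1$ large, then $\mathbb P(\delta\ge cK^{-H})\ge1-1/d$.*

*Proof.* Fix $i\ne j$ and $a\in[C_0^{-2},C_0^2]$. The event $|v_i^k-av_j^k|\ge\kappa K^{-H}$ belongs to $\mathcal F_{k/K}$, and has probability at least $\kappa$ given $\mathcal F_{(k-1)/K}$. By the Azuma–Hoeffding inequality, at least $\kappa K/2$ of these events occur, except with probability $e^{-\kappa^2K/2}$. In that case,

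$$|(v_i^k-av_j^k)_k|_K\ge\kappa^{3/2}K^{-H}/\sqrt2 .$$

The left side is $C_0$-Lipschitz in $a$. A grid of $CK^H$ values therefore extends the bound, with half the constant, to all $a$ and all pairs. The failure probability is at most $Cd^2K^He^{-\kappa^2K/2}\le1/d$. Taking $a=\bar v_i/\bar v_j$ and dividing by $\bar v_i$ gives the result. ∎

*Proof of Theorems 1 and 2.* By Lemmas 3–5, with probability at least $1-2/d$,

$$\|\widehat\Gamma_\bullet-\Gamma_\bullet\|_K\le C\omega,\qquad \delta\ge c(\log d)^{-H},$$

where the constants do not depend on $C_2$ or $C_3$. On this event, $\eta\le CC_2\,\omega(\log d)^H\to0$. Choosing $C_2$ and then $C_3$ large verifies the conditions of Proposition 1, which gives both theorems. ∎

## Appendix C Proof of Proposition 2 and Theorem 3

Let $T_{jm}$ be the tent function of height one on $[m2^{-j},(m+1)2^{-j}]$. Let the $\xi_{jm}$ be independent and uniform on $[-1,1]$, with $\xi_{jm}$ revealed at time $m2^{-j}$. Define the continuous adapted process

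$$\nu_t=2+(1-2^{-H})\sum_{j\ge0}2^{-jH}\sum_{0\le m<2^j}\xi_{jm}T_{jm}(t)\in[1,3]. \tag{C.1}$$

**Lemma 6.** *(a) Let $v_i=u_i+\alpha_i\nu_i$, with constants $\alpha_i\in[1/2,1]$. Suppose that the $\nu_i$ are independent of each other and of a filtration to which $u$ is adapted, and that $\mathcal F_t$ is the joint filtration. Then Assumption 3 holds if each $\nu_i$ is a copy of (C.1). It holds with $H=1/2$ if each $\nu_i$ is a Brownian motion reflected in $[1,2]$.*

*(b) For the process (C.1) and every integer $J\ge0$,*

$$\mathbb P\Big(\sup_t|\nu_t-2|\le2^{1-JH}\Big)\ge2^{-2(H+1)2^J}.$$

*Proof.* For (a), condition on $\mathcal F_t$ and on everything other than $\nu_i$. It suffices to show that the average of $\nu_i$ over $[t,t+h]$ is at distance at least $ch^H$ from any given number, with probability at least $c$.

For (C.1), the interval $(t,t+h]$ contains a closed dyadic interval of length at least $h/4$. Its coefficient is independent of the conditioning and of all other coefficients. It enters the average with a weight of at least $ch^H$, which proves the claim.

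For reflected Brownian motion, suppose by symmetry that $x=\nu_{i,t}\le3/2$. The future path has the law of $\psi(x+w_s)$, where $w$ is a Brownian motion and $\psi$ is the 1-Lipschitz map that folds the line onto $[1,2]$. For $z\in\{1/8,3/8\}$, consider the event

$$\sup_{s\le h}|w_s-zs/\sqrt h|\le\sqrt h/100 .$$

By scaling, its probability is positive and does not depend on $h$. On this event the average is within $\sqrt h/100$ of $x+z\sqrt h/2$. For any given number, one of the two events therefore puts the average at distance at least $\sqrt h/20$ from it.

For (b), require $|\xi_{jm}|\le2^{-(J-j)(H+1)}$ for all $j<J$ and all $m$. The levels $j<J$ then contribute at most $2^{-JH}$ in total, and so do the levels $j\ge J$. The probability bound follows from $\sum_{j<J}(J-j)2^j\le2^{J+1}$. ∎

*Proof of Proposition 2.* Let $\zeta,\zeta',U_2,\dots,U_d$ be independent copies of $\int_0^\cdot\nu_s^{1/2}dw_s$, with $\nu$ as in (C.1) and $w$ an independent Brownian motion. Put

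$$Y_1=\zeta+\zeta',\qquad Y_j=\rho\zeta+(\rho/2)\zeta'+U_j\quad(j\ge2).$$

This is model (1) with $U_1=\zeta$, $X=\zeta'$, $A_{j1}=\rho$ for $j\ge2$, and $\beta=(1,\rho/2,\dots,\rho/2)^\intercal$. It is also model (1) with $U_1=\zeta'$, $X=\zeta$, $A_{j1}=\rho/2$, and $\beta=(1,\rho,\dots,\rho)^\intercal$. All other entries of $A$ are zero. Both models satisfy the assumptions, by Lemma 6, and have $m_d=1+(d-1)A_{21}$. ∎

*Proof of Theorem 3.* Observe all series at times $l/n$ with independent standard normal noise. Let $X$ be an independent Brownian motion with fixed loadings satisfying Assumptions 1 and 5. Let the $\nu_i$ be independent copies of a process with values in $[1,3]$, specified below. Let $U_i=\int v_i^{1/2}dw_i$, with Brownian motions $w_i$ independent of each other and of the rest. We reveal $X$ and all the $\nu_i$ to the statistician, which can only help.

Take $\theta\le\min\{\rho,1/2\}$. Each of the $\lfloor d/2\rfloor$ pairs receives one of two orientations, independently and with equal probability. For the pair $(1,2)$, these are:

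- orientation 0: $A_{12}=\theta$, $A_{21}=0$, and $(v_1,v_2)=((1-\theta^2)\nu_1,\ \nu_2)$;
- orientation 1: $A_{12}=0$, $A_{21}=\theta$, and $(v_1,v_2)=(\nu_1,\ (1-\theta^2)\nu_2)$.

An unmatched firm has $v_i=\nu_i$. The two spot covariance matrices of $(Z_1,Z_2)$ have eigenvalues bounded above and away from zero, and

$$c^0_t-c^1_t=(\nu_{2,t}-\nu_{1,t})\begin{pmatrix}\theta^2&\theta\\ \theta&\theta^2\end{pmatrix}.$$

*Divergence for one pair.* The following calculation is of the kind used by Gloter and Jacod (2001). Suppose that $\sup_t|\nu_{1,t}-\nu_{2,t}|\le\Delta\le2$. Then $-\epsilon c_t^0\preceq c_t^1-c_t^0\preceq\epsilon c_t^0$ with $\epsilon=C\theta\Delta$. We have $\epsilon\le1/2$ if the constant in $\theta$ is small.

Given $\nu$ and $X$, the pair's data, net of the factors, are centered Gaussian with covariance $\mathbb I+\Omega_0$ or $\mathbb I+\Omega_1$. The spot inequality implies $-\epsilon\Omega_0\preceq\Omega_1-\Omega_0\preceq\epsilon\Omega_0$. The matrix $(\min(l,m)/n)_{l,m\le n}$ has eigenvalues

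$$\Big(4n\sin^2\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\le Cn/j^2,$$

so the $j$th largest eigenvalue of $\Omega_0$ is also at most $Cn/j^2$.

Put $G=(\mathbb I+\Omega_0)^{-1/2}(\Omega_1-\Omega_0)(\mathbb I+\Omega_0)^{-1/2}$. Then $-P\preceq G\preceq P$ for $P=\epsilon\Omega_0(\mathbb I+\Omega_0)^{-1}$. In particular, $\|G\|\le1/2$. Comparing diagonal entries in an eigenbasis of $G$ shows that $\|G\|_{\rm F}\le\|P\|_{\rm F}$. The Kullback–Leibler divergence is therefore

$$\tfrac12\big(\mathrm{Tr}\,G-\log\det(\mathbb I+G)\big)\le\|G\|_{\rm F}^2\le\epsilon^2\sum_j\min\{1,Cn/j^2\}^2\le C\sqrt n\,\theta^2\Delta^2 .$$

*All pairs.* For two equally likely hypotheses with divergence at most $D$, every test errs with probability at least $e^{-D}/4$ (Tsybakov, 2009, Lemma 2.6). The pairs are independent, so the posterior of the orientations is a product. The probability of orienting all pairs correctly is thus at most

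$$\exp\Big\{-\tfrac14\lfloor d/2\rfloor\ \mathbb P\Big(\sup_t|\nu_{1,t}-\nu_{2,t}|\le\Delta\Big)\,e^{-C\sqrt n\,\theta^2\Delta^2}\Big\}. \tag{C.2}$$

In these models $\Phi=\mathbb I_d+A$. An estimate of either matrix with entrywise error below $\theta/2$ orients every pair. Since a maximum over orientations is at least the average, it remains to bound (C.2).

For (i), use the process (C.1). Assumption 3 holds by Lemma 6(a). Let $J$ be the largest integer with $2^J\le\log_2d/(16(H+1))$, and take $\Delta=2^{2-JH}\le C(\log d)^{-H}$. By Lemma 6(b), the probability inside (C.2) is at least $d^{-1/4}$. For $\theta=c\min\{1,a_n\}$ with $c$ small, $C\sqrt n\,\theta^2\Delta^2\le\frac14\log d$. Hence (C.2) is at most $e^{-c\sqrt d}$.

For (ii), let $\nu_i$ take independent uniform values in $[1,3]$ on the $k_0$ regimes. Almost surely, no two paths are proportional. Take $\Delta=2d^{-1/k_0}$. The probability inside (C.2) is at least $(\Delta/2)^{k_0}=1/d$, and the stated $\theta$ keeps $\sqrt n\,\theta^2\Delta^2$ bounded. Hence (C.2) is bounded away from one. ∎
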